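\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, cite}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\title{AN ELEMENTARY PROOF OF LOCAL CONTROLLABILITY FOR AN EQUATORIAL SATELLITE MODEL WITH MAGNETIC ACTUATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\large \bfseries \scshape Abstract}
\vspace{1ex}
We consider a rigid satellite in a circular equatorial orbit, subject to the gravity gradient and controlled by magnetorquers in a constant field normal to the orbit.
Yevgenieva, Zuyev, and Kalosha deduced from Sussmann's theorem that this model is small-time locally controllable at its relative equilibrium if the principal moments of inertia satisfy $I_1\neq I_2+I_3$ and $I_2\neq I_3$.
We give a short direct proof that uses no Lie brackets and no controllability theorem.
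The dynamics is reduced to two scalar equations, and the steering problem is solved by a rescaling and the implicit function theorem in two unknowns.
The same proof works when $I_2\neq I_3$ is relaxed to the requirement that the three moments are not all equal.
A separate estimate shows that the resulting conditions are also necessary.

\section{Introduction}
When the linear approximation of a control system is not controllable, local controllability is usually studied by means of Lie brackets~\cite{Cor2007}.
The standard tool for systems with drift is Sussmann's general theorem~\cite{Sus1987}.
For rotating rigid bodies, the Lie algebraic approach is developed in~\cite{Cr1984,Ker1995}.

A satellite driven by magnetorquers is a natural example of this situation.
Its actuators produce no torque about the geomagnetic field, and its linear model is not controllable in an equatorial orbit~\cite{Ya2016}.
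Nevertheless, Yevgenieva, Zuyev, and Kalosha~\cite[Theorem~1]{YZK2024} proved that the nonlinear equatorial model is small-time locally controllable at a relative equilibrium if $I_1\neq I_2+I_3$ and $I_2\neq I_3$.
Their proof, the only one known to us, applies Sussmann's theorem after evaluating the ``good'' and ``bad'' brackets, up to length five, of four vector fields in $\mathbb{R}^6$.

In this paper, we prove their theorem using only the smooth dependence of solutions of differential equations on parameters and the implicit function theorem.
Two of the three attitude angles can be prescribed freely.
We take them to be polynomials in time, with two free coefficients that serve to steer the third angle and the angular momentum about the field.
The argument also covers the case $I_2=I_3\neq I_1$, provided that $I_1\neq I_2+I_3$, and we show that controllability fails in all remaining cases.

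The ideas behind the proof are classical.
Perturbing a loop based at the equilibrium is Coron's return method~\cite{Cor1992},~\cite[Chapter~6]{Cor2007}, which Giraldi and Pomet~\cite{GP2017} applied to a magnetic micro-swimmer.
Weighted rescalings underlie the nilpotent approximations of~\cite{Sus1987,He1991}.
The rotation about an unactuated direction produced by tilting a body is a geometric phase; see~\cite{LML2006} for its role in attitude control.
Our contribution is a choice of variables and weights for which the loop is explicit and the whole rank computation amounts to the linear independence of two polynomials.

\section{Mathematical model}
We use the model and the notation of~\cite{YZK2024}.
All vectors are written in the principal axes $(e_1,e_2,e_3)$ of the satellite, in which the inertia tensor is $I=\mathrm{diag}(I_1,I_2,I_3)$ with $I_1,I_2,I_3>0$.
The right orthonormal orbital frame $(\eta_1,\eta_2,\eta_3)$ consists of the normal to the orbit, the tangent, and the zenith direction.
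Let $\omega$ be the absolute angular velocity, $\omega_0\neq0$ the constant orbital rate, and $\omega_r=\omega+\omega_0\eta_1$ the relative angular velocity.
The geomagnetic field is $\beta\eta_1$ with a constant $\beta\neq 0$, and the control $u\in\mathbb{R}^3$ is the magnetic moment.
The motion is governed by
\begin{equation}\label{sys}
\begin{aligned}
& I\dot\omega+\omega\times I\omega=\beta\,u\times\eta_1+3\omega_0^2\,\eta_3\times I\eta_3,\\
& \dot\eta_i=\eta_i\times\omega_r,\qquad i=1,2,3.
\end{aligned}
\end{equation}
The attitude is the rotation matrix $R$ with rows $\eta_1^\top,\eta_2^\top,\eta_3^\top$.
As in~\cite{YZK2024}, we parametrize it by the vector part $q$, $\|q\|<1$, of the unit quaternion with positive scalar part, so that the state is $x=(\omega,q)\in\mathbb{R}^6$.
Written in these coordinates, \eqref{sys} is system~(5) of~\cite{YZK2024}.

\section{Main results}
System~\eqref{sys} with $u=0$ has the equilibrium $x_e$ given by $\omega=-\omega_0e_1$ and $q=0$, at which $\eta_i=e_i$.

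\medskip
{\bf Definition~1.}
System~\eqref{sys} is {\em small-time locally controllable} at $(x_e,0)$ if each $\varepsilon>0$ admits a $\delta>0$ with the following property.
Whenever $\|x^{(0)}-x_e\|<\delta$ and $\|x^{(1)}-x_e\|<\delta$, some control $u\in L^\infty([0,\varepsilon];\mathbb{R}^3)$ with $\|u(t)\|\leqslant\varepsilon$ for all $t$ steers $x(0)=x^{(0)}$ to $x(\varepsilon)=x^{(1)}$.

\medskip
{\bf Theorem~1.}~{\em
Suppose that $I_1\neq I_2+I_3$ and that $I_1,I_2,I_3$ are not all equal. Then system~\eqref{sys} is small-time locally controllable at $(x_e,0)$.}

\medskip
{\em Remark.}
The second assumption holds whenever $I_2\neq I_3$, so Theorem~1 contains~\cite[Theorem~1]{YZK2024}.
The bodies it excludes are a flat plate lying in the orbital plane and a body with a spherical inertia tensor.
The next result shows that neither exclusion can be removed.

\medskip
{\bf Theorem~2.}~{\em
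If $I_1=I_2+I_3$ or $I_1=I_2=I_3$, then system~\eqref{sys} is not small-time locally controllable at $(x_e,0)$.}

\medskip
Theorem~1 is proved in Section~4. Theorem~2 is a complement, which is not used in that proof, and is established in Section~5.

\section{Small-time local controllability: Proof of Theorem~1}
We first eliminate the control.
Introduce Euler angles by $R=R_1(\varphi)R_2(a)R_3(b)$, where $R_i(\cdot)$ is the rotation about the $i$-th coordinate axis.
The rows of $R_2(a)R_3(b)$ are
\[
\eta_1=(\cos a\cos b,\,-\cos a\sin b,\,\sin a),\quad
\mu=(\sin b,\,\cos b,\,0),\quad
\nu=(-\sin a\cos b,\,\sin a\sin b,\,\cos a),
\]
and the kinematic equations in~\eqref{sys} are equivalent to the last of the formulas
\begin{equation}\label{kin}
\eta_2=\mu\cos\varphi-\nu\sin\varphi,\qquad
\eta_3=\mu\sin\varphi+\nu\cos\varphi,\qquad
\omega=(\dot\varphi-\omega_0)\eta_1+\dot a\,\mu+\dot b\,e_3.
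\end{equation}
We put
\begin{equation}\label{defP}
P=\frac{\langle I\omega,\eta_1\rangle+\omega_0I_1}{3\omega_0^2},\qquad
J=\langle I\eta_1,\eta_1\rangle,\qquad
K=\langle I\nu,\nu\rangle-\langle I\mu,\mu\rangle.
\end{equation}
The functions $J>0$ and $K$ depend only on $(a,b)$, with $J=I_1+O(a^2+b^2)$ and $K(0,0)=I_3-I_2$.
By~\eqref{kin}, the angles and their rates are local coordinates near $x_e$.
Since $P$ is affine in $\dot\varphi$ with the nonzero coefficient $J/(3\omega_0^2)$, so are the variables
\[
y=(\varphi,P,a,\dot a,b,\dot b),
\]
and $x_e$ corresponds to $y=0$.

\medskip
{\bf Lemma~1.}~{\em
Near $x_e$, every solution of~\eqref{sys} satisfies
\begin{equation}\label{red}
\begin{aligned}
J\dot\varphi&=3\omega_0^2P+\omega_0(J-I_1)-(I_1-I_2)\,\dot a\cos a\sin b\cos b-I_3\,\dot b\sin a,\\
\dot P&=K\sin\varphi\cos\varphi+(I_1-I_2)\cos2\varphi\,\sin a\sin b\cos b.
\end{aligned}
\end{equation}
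Conversely, any smooth functions $\varphi,P,a,b$ that satisfy~\eqref{red}, with $y(t)$ near $0$, define a solution of~\eqref{sys} with the control
\begin{equation}\label{control}
u=\beta^{-1}\eta_1\times\tau,\qquad \tau:=I\dot\omega+\omega\times I\omega-3\omega_0^2\,\eta_3\times I\eta_3.
\end{equation}}

\begin{proof}
The first equation in~\eqref{red} is the definition of $P$ with $\omega$ taken from~\eqref{kin}.
By~\eqref{kin}, the right-hand side of the second one equals $-\langle\eta_2,I\eta_3\rangle$.
Since $\dot\eta_1=\eta_1\times\omega$ and $\eta_1\times\eta_3=-\eta_2$, we have
\[
\langle\tau,\eta_1\rangle=\frac{d}{dt}\langle I\omega,\eta_1\rangle+3\omega_0^2\langle\eta_2,I\eta_3\rangle
=3\omega_0^2\bigl(\dot P+\langle\eta_2,I\eta_3\rangle\bigr).
\]
The second equation in~\eqref{red} therefore says that $\tau\perp\eta_1$.
This is necessary for Euler's equation $\tau=\beta u\times\eta_1$.
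It is also sufficient, because $(\eta_1\times\tau)\times\eta_1=\tau$ when $\tau\perp\eta_1$.
\end{proof}

Thus $a(t)$ and $b(t)$ are at our disposal, and only $\varphi$ and $P$ have to be steered.

\begin{proof}[Proof of Theorem~1]
{\em Step 1: Rescaling.}
For $T>0$ and $s=t/T\in[0,1]$, we substitute
\begin{equation}\label{scale}
a=T^3A(s),\qquad b=T^3B(s),\qquad \varphi=T^6\Phi(s),\qquad P=T^7\Pi(s),
\end{equation}
and write $Y=(\Phi,\Pi,A,A',B,B')$, where a prime stands for $d/ds$.
The expressions for $\dot\varphi=T^5\Phi'$ and $\dot P=T^6\Pi'$ given by~\eqref{red} are analytic in $(T,Y)\in\mathbb{R}^7$ and divisible by $T^5$ and $T^6$, respectively.
Keeping their leading terms, we turn~\eqref{red} into
\begin{equation}\label{scaled}
\begin{aligned}
I_1\Phi'&=-(I_1-I_2)(AB)'-\kappa AB'+Tg_1(T,Y),\\
\Pi'&=(I_3-I_2)\Phi+(I_1-I_2)AB+Tg_2(T,Y),
\end{aligned}
\end{equation}
where $\kappa=I_2+I_3-I_1\neq0$ and $g_1,g_2$ are analytic on $\mathbb{R}^7$.
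In particular, \eqref{scaled} makes sense for all real $T$.

\smallskip
{\em Step 2: The case $T=0$.}
Let $B=\rho:=s^2(1-s)^2$ and $\Phi(0)=\Pi(0)=0$.
For any smooth $A$, the first equation in~\eqref{scaled} gives $I_1\Phi(s)=-(I_1-I_2)A(s)\rho(s)-\kappa\int_0^sA\rho'$.
Inserting this into the second equation and integrating, we get
\begin{equation}\label{moments}
I_1\Phi(1)=\int_0^1Ah_1\,ds,\qquad I_1\Pi(1)=\int_0^1Ah_2\,ds,
\end{equation}
where
\[
h_1=-\kappa\rho',\qquad h_2=(I_3-I_2)(1-s)h_1+(I_1-I_2)(I_1+I_2-I_3)\rho.
\]
These two polynomials are linearly independent.
Indeed, $h_1\not\equiv0$, so suppose that $h_2$ is a constant multiple of $h_1$.
At $s=\frac12$ we have $h_1=0$ and $\rho\neq0$, whence $(I_1-I_2)(I_1+I_2-I_3)=0$.
Then $(I_3-I_2)(1-s)$ is constant, so $I_2=I_3$.
The previous equality now gives $I_1=I_2$, contrary to our assumption.
Consequently, the Gram matrix $G=\bigl(\int_0^1\rho\,h_ih_j\,ds\bigr)_{i,j=1,2}$ is invertible.

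\smallskip
{\em Step 3: The implicit function theorem.}
Let $Y^0,Y^1\in\mathbb{R}^6$ be the desired values of $Y(0)$ and $Y(1)$.
Denote by $A_*,B_*$ the polynomials of degree at most three that have the prescribed values and first derivatives at $s=0,1$; they depend linearly on $(Y^0,Y^1)$.
For $\xi\in\mathbb{R}^2$, we set
\begin{equation}\label{ansatz}
A=A_*+\rho\,(\xi_1h_1+\xi_2h_2),\qquad B=B_*+\rho.
\end{equation}
Since $\rho$ has double zeros at $0$ and $1$, these functions also meet the boundary conditions.
Let $(\Phi,\Pi)$ solve~\eqref{scaled} with the initial value $(\Phi^0,\Pi^0)$ prescribed by $Y^0$.
For $(T,Y^0,Y^1,\xi)=0$ this solution is identically zero.
Hence it exists on $[0,1]$ for all nearby parameters and is smooth in $s$ and in the parameters.
The only conditions still to be met are
\[
F(T,Y^0,Y^1,\xi):=\bigl(\Phi(1)-\Phi^1,\;\Pi(1)-\Pi^1\bigr)^\top=0.
\]
By~\eqref{moments}, $F(0,0,0,\xi)=I_1^{-1}G\xi$.
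The implicit function theorem therefore provides an $r>0$ and a smooth solution $\xi(T,Y^0,Y^1)$ of $F=0$ for $|T|,\|Y^0\|,\|Y^1\|\leqslant r$.

By compactness, the corresponding functions $\Phi,\Pi,A,B$ are uniformly bounded in $C^2[0,1]$.
In view of~\eqref{scale}, for $0<T\leqslant r$ the functions $\varphi,P,a,b$ and their first two time derivatives are $O(T)$, uniformly in $t\in[0,T]$, $Y^0$, and $Y^1$.
Thus Lemma~1 applies for small $T$.
The control~\eqref{control} is a smooth function of the three angles and their first two derivatives, and it vanishes when they all do.
So $u=O(T)$ as well.

Given $\varepsilon>0$, fix $T\in(0,\varepsilon)$ so small that $\|u\|\leqslant\varepsilon$.
For this $T$, the map $Y\mapsto y$ is a linear isomorphism, so the ball $\|Y\|\leqslant r$ corresponds to a neighborhood $V$ of $x_e$.
We have just joined any two points of $V$ in time $T$.
Finally, as $x_e$ is an equilibrium, there is a $\delta>0$ such that all solutions with $u=0$ and $\|x(0)-x_e\|<\delta$ stay in $V$ on $[0,\varepsilon-T]$.
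Applying $u=0$ on this interval and then the control constructed above, we steer $x^{(0)}$ to $x^{(1)}$ in time exactly $\varepsilon$.
\end{proof}

\section{Necessity of the conditions: Proof of Theorem~2}
For a flat body, the term $\kappa AB'$ disappears from~\eqref{scaled}, and a sign-definite term takes over.
This is a quadratic drift of the kind studied in~\cite{Sus1983,BM2018}, and it can be estimated directly.

\begin{proof}[Proof of Theorem~2]
If $I_1=I_2=I_3$, then $\langle\eta_2,I\eta_3\rangle=0$, so $P$ is a nonconstant first integral for every control.
This rules out controllability.

Let $I_1=I_2+I_3$, and consider a solution on $[0,\varepsilon]$ with $x(0)=x_e$ and $\|u\|\leqslant\varepsilon$, where $\varepsilon$ is small.
The constants below do not depend on $\varepsilon$ or $u$.
By Gr\"onwall's inequality, $y(t)=O(\varepsilon)$, so~\eqref{red} holds.
We put
\[
N=I_1-J=I_2\sin^2a+I_3\cos^2a\sin^2b,\qquad \psi=I_1\varphi+I_3ab,\qquad E=\int_0^\varepsilon N\,dt\geqslant0.
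\]
Here $N$ is bounded above and below by positive multiples of $a^2+b^2$.
Since $I_1-I_2=I_3$, the last two terms of the first equation in~\eqref{red} add up to $-I_3\frac{d}{dt}(ab)+O(\varepsilon N)$.
Using $I_1/J=1+O(N)$, we obtain
\[
\dot\psi=-\omega_0N+O(|P|+\varepsilon N),\qquad \dot P=O(|\psi|+N).
\]
As $\psi(0)=P(0)=0$, Gr\"onwall's inequality gives $|\psi|+|P|=O(E)$ on $[0,\varepsilon]$.
Integrating the first relation then yields $\psi(\varepsilon)=-\omega_0E+O(\varepsilon E)$.
Hence $\omega_0\psi(\varepsilon)\leqslant0$ for all sufficiently small $\varepsilon$.
The states with $\omega_0\psi>0$, which come arbitrarily close to $x_e$, cannot be reached.
\end{proof}

\section{Conclusion}
Theorems~1 and~2 show that the equatorial model~\eqref{sys} is small-time locally controllable at $(x_e,0)$ if and only if $I_1\neq I_2+I_3$ and the inertia tensor is not spherical.
The steering maneuver is given by the polynomials~\eqref{ansatz} and formula~\eqref{control}, up to the solution of two equations in two unknowns.
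It is an open-loop maneuver, and the feedback stabilization problem raised in~\cite{YZK2024} is not addressed here.

\begin{thebibliography}{99}

\bibitem{Cor2007}
J.-M.~Coron. {\em Control and Nonlinearity}. American Mathematical Society, 2007.

\bibitem{Sus1987}
H.~J.~Sussmann. A general theorem on local controllability. {\em SIAM J. Control Optim.}, 25(1):158--194, 1987.

\bibitem{Cr1984}
P.~Crouch. Spacecraft attitude control and stabilization: Applications of geometric control theory to rigid body models. {\em IEEE Trans. Automat. Control}, 29(4):321--331, 1984.

\bibitem{Ker1995}
E.~Y.~Kera\"{\i}. Analysis of small time local controllability of the rigid body model. {\em IFAC Proceedings Volumes}, 28(8):597--602, 1995.

\bibitem{Ya2016}
Y.~Yang. Controllability of spacecraft using only magnetic torques. {\em IEEE Trans. Aerosp. Electron. Syst.}, 52(2):954--961, 2016.

\bibitem{YZK2024}
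Ye.~Yevgenieva, A.~Zuyev, Ju.~Kalosha. On the controllability of an orbiting satellite model with electromagnetic-only actuation. arXiv:2408.00697, 2024.

\bibitem{Cor1992}
J.-M.~Coron. Global asymptotic stabilization for controllable systems without drift. {\em Math. Control Signals Systems}, 5:295--312, 1992.

\bibitem{GP2017}
L.~Giraldi, J.-B.~Pomet. Local controllability of the two-link magneto-elastic micro-swimmer. {\em IEEE Trans. Automat. Control}, 2017. arXiv:1506.05918.

\bibitem{He1991}
H.~Hermes. Nilpotent and high-order approximations of vector field systems. {\em SIAM Review}, 33(2):238--264, 1991.

\bibitem{LML2006}
T.~Lee, N.~H.~McClamroch, M.~Leok. Optimal attitude control for a rigid body with symmetry. arXiv:math/0609482, 2006.

\bibitem{Sus1983}
H.~J.~Sussmann. Lie brackets and local controllability: a sufficient condition for scalar-input systems. {\em SIAM J. Control Optim.}, 21:686--713, 1983.

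\bibitem{BM2018}
K.~Beauchard, F.~Marbach. Quadratic obstructions to small-time local controllability for scalar-input differential systems. arXiv:1705.07991, 2017.

\end{thebibliography}

\end{document}
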